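# Null steps in Broyden's method with a two-sided line search

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inexact derivative-free quasi-Newton method of Arias and Gómez stops when its two-sided line search fails. We ask what happens if one stays at the same point and keeps applying Broyden's update, with directional derivatives, along the rejected directions. Assume that the Jacobian $A$ and the initial matrix $B_0$ are nonsingular and that the linear systems are solved exactly. We prove that the directions then turn through a total angle of at most $\pi(n-1)$, whatever the conditioning, and that this constant is best possible. Hence the updates are summable and the directions converge to the Newton direction.

If the Jacobian is Lipschitz and the search allows short enough steps, the number of consecutive failures is $O(n\chi)$, where $\chi=\|A^{-1}\|\,\|B_0-A\|$. The classical estimate gives $O(n\chi^2)$. The order $n\chi$ is attained on linear systems. With a fixed positive forcing term, admissible inexact directions can cause a number of failures of order $\chi^2$ already for $n=2$.

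**Keywords** Broyden's method · Null steps · Line search · Forcing terms · Riccati equation

**Mathematics Subject Classification** 65H10 · 90C53 · 15A24

## 1 Introduction

Consider the system

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable and $n\ge2$. Broyden's method [1] replaces the Jacobian by a matrix $B_k$ that receives one rank-one correction per iteration. The resulting direction $d_k$ need not decrease $\|F\|$.

There are several remedies. Powell's hybrid method [2, 3] updates the matrix after unsuccessful steps too, and inserts special steps to keep the directions independent. Griewank [4] and Li and Fukushima [5] obtain global convergence with suitable derivative-free line searches. Arias and Gómez [6] solve for $d_k$ inexactly and search along both $d_k$ and $-d_k$. Their method, IFDQ, stops if no step length above a fixed threshold is accepted, and its convergence theory covers the case in which this never happens.

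A failed search still gives information about the Jacobian, so one could keep the point, update the matrix and try again. We call this a *null step*. Updates with directional derivatives are not new (see [7]), and zero steps have been studied for a different quasi-Newton method on quadratics [8]. The question here seems not to have been asked: *how many null steps does the unmodified Broyden update need before the search succeeds?*

The standard tool is the square summability of the updates [3, 9], which also underlies the explicit local rates of [10]. It bounds the number of consecutive null steps by $O(n\chi^2)$. Gay's termination theorem [11] concerns unit steps and does not apply. Summability of the updates themselves has been obtained under additional assumptions, without null steps; see [12].

We show that, with exact solves and nonsingular $A$ and $B_0$, the directions generated by null steps have total turning at most $\pi(n-1)$. This gives

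$$\sum_{k\ge0}\|B_{k+1}-B_k\|\le\big(1+\pi(n-1)\big)\|B_0-A\|,$$

and it reduces $n\chi^2$ to the optimal order $n\chi$. The proof rests on two conserved matrices, which turn the update into a Riccati recursion. That recursion is classical [13], and one block of the matrices $A^{-1}B_k$ turns out to follow the RADI iteration [14]. Our estimate for the recursion, Lemma 3, appears to be new. It was suggested by the bound on the $\ell^1$ norm of an impulse response by twice the sum of the Hankel singular values [15].

Section 2 states the algorithm. Section 3 proves the turning bound and its consequences. Section 4 shows that the bounds are sharp and that inexact solves can destroy the linear one. Section 5 closes with limitations and an open question.

## 2 Algorithm

The following algorithm is IFDQ with Broyden's update, with a null step in place of the stop. We use the Euclidean norm and the induced matrix norm, and $\|\cdot\|_F$ is the Frobenius norm.

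**Algorithm 1** (IFDQ with null steps)

**Require:** $x_0$, $\lambda\in(0,\frac13)$, $\beta\in(0,1)$, forcing terms $\theta_k\in[0,\frac13]$ and a nonsingular $B_0$. Repeat while $F(x_k)\neq0$.

**Step 1.** If $B_k$ is singular, take $d_k\ne0$ in its kernel and go to Step 4. Otherwise find $d_k$ with

$$\|B_kd_k+F(x_k)\|\le\theta_k\|F(x_k)\|. \tag{2}$$

**Step 2.** For $\alpha=1,\beta,\beta^2,\dots$, as long as $\alpha\ge\lambda$, try $s=\alpha d_k$ and $s=-\alpha d_k$. Go to Step 3 with the first $s$ such that

$$\|F(x_k+s)\|<(1-\lambda\alpha)\|F(x_k)\|. \tag{3}$$

If there is none, go to Step 4.

**Step 3** (accepted step). Set $x_{k+1}=x_k+s$ and
$$B_{k+1}=B_k+\frac{(F(x_{k+1})-F(x_k)-B_ks)s^T}{\|s\|^2}.$$
If this matrix is singular, set $B_{k+1}=B_k$ instead. Start the next iteration.

**Step 4** (null step). Set $x_{k+1}=x_k$ and
$$B_{k+1}=B_k+\frac{(F'(x_k)d_k-B_kd_k)d_k^T}{\|d_k\|^2}.$$

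**Remark 1** For affine $F$, the vector $F'(x_k)d_k=F(x_k+d_k)-F(x_k)$ is already known from the failed search. In general Step 4 needs one directional derivative; see Remark 4.

**Remark 2** We call a maximal block of consecutive null steps a *stall*. By Step 3, every stall begins with a nonsingular matrix.

## 3 Convergence theory

We study a stall at a point $x$, numbering its iterations from $0$. The hypotheses are the following.

- **A1.** $f=F(x)\ne0$ and $A=F'(x)$ is nonsingular. We put $\mu=1/\|A^{-1}\|$.
- **A2.** The linear systems are solved exactly, that is, $\theta_k=0$.
- **A3.** $F'$ is Lipschitz continuous with constant $L\ge0$.
- **A4.** $8\lambda L\|f\|\le3\beta\mu^2$.

Hypothesis A4 makes the shortest trial step short enough for the nonlinearity. It is void for affine $F$.

Under A1 and A2, the matrices of the stall are the first terms of the infinite sequence

$$B_ku_k\in\operatorname{span}\{f\},\quad\|u_k\|=1,\qquad B_{k+1}=B_k+(A-B_k)u_ku_k^T. \tag{4}$$

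Whenever we refer to (4), $A$ and $B_0$ are arbitrary nonsingular matrices and $f\neq0$. Put

$$E_k=B_k-A,\qquad \varepsilon_k=\|E_ku_k\|=\|B_{k+1}-B_k\|,$$
$$\chi=\|E_0\|/\mu,\qquad m=\min\{n-1,\operatorname{rank}E_0\}.$$

For any choice of unit vectors $u_k$ in the update we have the classical relations

$$E_{k+1}=E_k(I-u_ku_k^T),\qquad\|E_k\|\le\|E_0\|,\qquad\sum_k\varepsilon_k^2\le\|E_0\|_F^2. \tag{5}$$

After an orthogonal change of coordinates, the Newton direction $d_*=-A^{-1}f$ is a positive multiple of $e_n$. Let $p=n-1$ and $T=[I_p\ \ 0]$, and define

$$G_k=A^{-1}B_k,\qquad C_k=TG_k=[X_k\ \ w_k],\qquad D_k=C_k-T,$$
$$z_k=Tu_k,\qquad\Sigma_k=C_kC_k^T.$$

Here $X_k$ is $p\times p$. The first condition in (4) says that $C_ku_k=0$.

The first lemma identifies the conserved quantities and expresses the angles through determinants.

**Lemma 1** *In (4), each $\Sigma_k$ is positive definite, so $u_k$ is unique up to sign. The matrices $\Gamma=C_kD_k^T$ and $Q=C_kC_k^T+D_kD_k^T$ do not depend on $k$, and*

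$$\Sigma_{k+1}=\Sigma_k+z_kz_k^T=Q-\Gamma^T\Sigma_k^{-1}\Gamma. \tag{6}$$

*The signs of the $u_k$ can be chosen so that*

$$u_k^Tu_{k+1}=\sqrt{\frac{\det\Sigma_k}{\det\Sigma_{k+1}}},\qquad e_n^Tu_k=\frac{\det X_k}{\sqrt{\det\Sigma_k}}. \tag{7}$$

*Proof* From (4) and $C_ku_k=0$ we get

$$C_{k+1}=C_k+z_ku_k^T,\qquad D_ku_k=-z_k,\qquad D_{k+1}=D_k(I-u_ku_k^T). \tag{8}$$

Therefore

$$\Sigma_{k+1}=\Sigma_k+z_kz_k^T,\qquad D_{k+1}D_{k+1}^T=D_kD_k^T-z_kz_k^T,\qquad C_{k+1}D_{k+1}^T=C_kD_k^T.$$

So $Q$ and $\Gamma$ are constant. Since $G_0$ is nonsingular, $\Sigma_k\succeq\Sigma_0\succ0$.

The orthogonal projection onto the row space of $C_k$ is $I-u_ku_k^T=C_k^T\Sigma_k^{-1}C_k$. Hence $D_{k+1}D_{k+1}^T=\Gamma^T\Sigma_k^{-1}\Gamma$, which proves (6).

Define $\hat u_k$ by
$$\hat u_k^Ty=\det\begin{pmatrix}C_k\\y^T\end{pmatrix}\quad\text{for all }y.$$
Then $C_k\hat u_k=0$ and $e_n^T\hat u_k=\det X_k$. The Cauchy–Binet formula gives $\|\hat u_k\|^2=\det\Sigma_k$. Take $u_k=\hat u_k/\|\hat u_k\|$. By (8) and row operations, $\hat u_{k+1}^Tu_k=\hat u_k^Tu_k=\|\hat u_k\|$, and (7) follows. □

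We keep these signs from now on. Then $\gamma_k=\arccos(u_k^Tu_{k+1})\in[0,\pi/2)$ is the angle between two consecutive search lines.

The next lemma is a matrix inequality. For a real matrix $H$ with singular values $\sigma_j$, let

$$\tau(H)=\prod_j(1+\sigma_j^2),\qquad\Phi(H)=\sum_j\arctan\sigma_j.$$

**Lemma 2** *Let $H=\begin{pmatrix}H_{11}&H_{12}\\H_{21}&H_{22}\end{pmatrix}$ have real $p\times p$ blocks. Let $H_r$ be its first block row and $H_c$ its first block column. Then*

$$\arccos\sqrt{\frac{\tau(H_r)\,\tau(H_c)}{\tau(H)\,\tau(H_{11})}}\le\Phi(H)-\Phi(H_{11}).$$

*Proof* For a real symmetric matrix $S$, let $\omega_+(S)$ and $\omega_-(S)$ be the sums of $\arctan|\nu|$ over its positive and its negative eigenvalues $\nu$, respectively. Then $\omega_+(S)-\omega_-(S)$ is an argument of $\det(I+iS)$. If $S'$ is the compression of $S$ to a hyperplane, Cauchy interlacing gives

$$0\le\omega_\pm(S)-\omega_\pm(S')<\pi/2. \tag{9}$$

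Take $S=\begin{pmatrix}0&H\\H^T&0\end{pmatrix}$, so that $\omega_+(S)=\Phi(H)$ and $\det(I+iS)=\tau(H)$. Let $\mathcal V$ be the coordinate subspace on which $S$ compresses to $S_0=\begin{pmatrix}0&H_{11}\\H_{11}^T&0\end{pmatrix}$.

The matrix $(I+iS_0)^{-1}=(I-iS_0)(I+S_0^2)^{-1}$ has real diagonal blocks and purely imaginary off-diagonal blocks. So the Schur complement of $I+iS_0$ in $I+iS$ has the form

$$K=\begin{pmatrix}K_1&iK_0\\iK_0^T&K_2\end{pmatrix},$$

where $K_0$ is real and

$$K_1=I+H_{21}(I+H_{11}^TH_{11})^{-1}H_{21}^T,\qquad K_2=I+H_{12}^T(I+H_{11}H_{11}^T)^{-1}H_{12}.$$

The determinants of $K$, $K_1$ and $K_2$ are $\tau(H)$, $\tau(H_c)$ and $\tau(H_r)$, each divided by $\tau(H_{11})$. Write a singular value decomposition

$$K_1^{-1/2}K_0K_2^{-1/2}=\sum_{j=1}^p\tan\psi_j\;a_jb_j^T,\qquad0\le\psi_j<\pi/2.$$

Then

$$\frac{\tau(H_r)\tau(H_c)}{\tau(H)\tau(H_{11})}=\frac{\det K_1\det K_2}{\det K}=\prod_j\cos^2\psi_j. \tag{10}$$

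The real vectors $v_j=(K_1^{-1/2}a_j,\,K_2^{-1/2}b_j)\in\mathcal V^\perp$ satisfy $v_j^TKv_l=2(1+i\tan\psi_j)\delta_{jl}$. Let $S_l$ be the compression of $S$ to $\mathcal V\oplus\operatorname{span}\{v_1,\dots,v_l\}$. By the Schur determinant formula, $\det(I+iS_l)$ is a positive multiple of $\prod_{j\le l}(1+i\tan\psi_j)$.

Passing from $S_{l-1}$ to $S_l$ therefore changes $\omega_+-\omega_-$ by $\psi_l$ modulo $2\pi$. By (9) the change is exactly $\psi_l$, and $\omega_-$ does not decrease. So $\omega_+$ increases by at least $\psi_l$. Summing over $l$ and using (9) again,

$$\Phi(H)=\omega_+(S)\ge\omega_+(S_p)\ge\Phi(H_{11})+\sum_j\psi_j.$$

Finally, $\cos(a+b)\le\cos a\cos b$ for $a,b\in[0,\pi/2)$. By induction, $\arccos\prod_j\cos\psi_j\le\sum_j\psi_j$, and (10) completes the proof. □

We now bound the total angle along any increasing orbit of the recursion (6).

**Lemma 3** *Let $Q$ be a real symmetric $p\times p$ matrix and $\Gamma$ a real $p\times p$ matrix. Suppose that $\Sigma_{k+1}=Q-\Gamma^T\Sigma_k^{-1}\Gamma$ for $k\ge0$, with $0\prec\Sigma_0\preceq\Sigma_1$. Then*

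$$\sum_{k\ge0}\arccos\sqrt{\det\Sigma_k/\det\Sigma_{k+1}}\le\pi p.$$

*Proof* Since $\Sigma_{k+2}-\Sigma_{k+1}=\Gamma^T(\Sigma_k^{-1}-\Sigma_{k+1}^{-1})\Gamma$, the sequence is increasing. It is bounded by $Q$.

Regard $(\Sigma_0,\Sigma_1,\Gamma)$ as the data, with $Q=\Sigma_1+\Gamma^T\Sigma_0^{-1}\Gamma$. Each partial sum of the series is continuous in these data. We may therefore assume that $\Sigma_0\prec\Sigma_1$ and that $\Gamma$ is nonsingular. Then $\Sigma_k\prec\Sigma_{k+1}$ for all $k$.

Applying one congruence to $\Sigma_k$, $\Gamma$ and $Q$ preserves the recursion and the ratios of determinants. So we may also assume that $\Sigma_k\to I$. Then $Q=I+\Gamma^T\Gamma$ and

$$I-\Sigma_{k+1}=\Gamma^T(\Sigma_k^{-1}-I)\Gamma.$$

The matrices $V_k=(I-\Sigma_k)^{-1}$ are positive definite and strictly increasing. Since $(\Sigma_k^{-1}-I)^{-1}=V_k-I$, they satisfy

$$V_k=I+\Gamma V_{k+1}\Gamma^T.$$

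Iterating this identity shows that $P=\sum_{j\ge0}\Gamma^j(\Gamma^j)^T$ converges and that $P\preceq V_k$. Put $P'=\Gamma P\Gamma^T=P-I$. We have

$$V_k-P=\Gamma(V_{k+1}-P)\Gamma^T,$$

and this is positive definite because $V_{k+1}\succ V_k\succeq P$. Hence the matrices $R_k=(V_k-P)^{-1}$ satisfy

$$0\prec R_{k+1}=\Gamma^TR_k\Gamma\prec R_k.$$

In particular, $P'R_k$ is similar to $PR_{k+1}$. Define

$$\tau_k=\det(I+PR_k),\qquad\Phi_k=\sum_\nu\arctan\sqrt\nu,$$

where $\nu$ runs over the $p$ eigenvalues of $PR_k$. Then $0\le\Phi_k<\pi p/2$. From $\Sigma_k=(V_k-I)V_k^{-1}$ we obtain

$$\det\Sigma_k=\frac{\det(R_k^{-1}+P')}{\det(R_k^{-1}+P)}=\frac{\tau_{k+1}}{\tau_k}.$$

Apply Lemma 2 to

$$H=\begin{pmatrix}(P')^{1/2}\\I\end{pmatrix}\begin{pmatrix}R_{k+1}^{1/2}&(R_k-R_{k+1})^{1/2}\end{pmatrix}.$$

The squares of the nonzero singular values of $H$, $H_r$, $H_c$ and $H_{11}$ are the eigenvalues of $PR_k$, $P'R_k$, $PR_{k+1}$ and $P'R_{k+1}$, respectively. Consequently

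$$\arccos\sqrt{\frac{\det\Sigma_k}{\det\Sigma_{k+1}}}=\arccos\sqrt{\frac{\tau_{k+1}^2}{\tau_k\tau_{k+2}}}\le\Phi_k-\Phi_{k+2}.$$

The sum telescopes and is at most $\Phi_0+\Phi_1<\pi p$. □

The following theorem is the main result.

**Theorem 1** *Let $A$ and $B_0$ be nonsingular and $f\ne0$. Then the sequence (4) satisfies*

$$\sum_{k\ge0}\gamma_k\le\pi m,\qquad\sum_{k\ge0}\|B_{k+1}-B_k\|\le(1+\pi m)\|B_0-A\|.$$

*Proof* Lemmas 1 and 3 give $\sum_k\gamma_k\le\pi(n-1)$.

To replace $n-1$ by $m$, let $\mathcal U=\operatorname{span}\{e_n\}+\operatorname{range}(G_0-I)$, which has dimension at most $m+1$. By (5), the range of $G_k-I$ lies in $\mathcal U$. Hence $G_k\mathcal U\subset\mathcal U$ and $u_k=G_ku_k-(G_k-I)u_k\in\mathcal U$. The restrictions $G_k|_{\mathcal U}$ thus form a sequence of type (4) in $\mathcal U$, with $I$ in place of $A$, a nonsingular first term, and the same search lines. The bound already proved applies to it. If $\dim\mathcal U=1$, all angles vanish.

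Since $E_{k+1}u_k=0$,

$$\varepsilon_{k+1}=\|E_{k+1}(u_{k+1}-\cos\gamma_k\,u_k)\|\le\|E_0\|\sin\gamma_k. \tag{11}$$

Summing and adding $\varepsilon_0\le\|E_0\|$ gives the second bound. □

The next theorem describes the limit. Write $Y=X_0-\frac12I$, and let $\rho$ denote the spectral radius.

**Theorem 2** *In (4), $B_k$ converges to a matrix $B_\infty$. For large $k$ the matrix $B_k$ is nonsingular, and $d_k=-B_k^{-1}f$ converges to $d_*$.*

*Suppose in addition that $d_*$ is a cyclic vector of $A^{-1}B_0$. Then $\Delta=X_\infty-X_0$ is the unique symmetric solution of*

$$Y\Delta+\Delta Y^T+\Delta^2=w_0w_0^T \tag{12}$$

*for which all eigenvalues of $Y+\Delta$ have positive real part. Moreover, $B_\infty$ is nonsingular and*

$$\limsup_{k\to\infty}\|d_k-d_*\|^{1/k}\le\rho(I-B_\infty^{-1}A)<1.$$

*Proof* By Theorem 1, $B_k$ and $u_k$ converge and $\varepsilon_k\to0$. If $\varepsilon_k<\mu$, then $B_ku_k\ne0$. Since $\ker B_k\subset\operatorname{span}\{u_k\}$, the matrix $B_k$ is then nonsingular. From $A(d_k-d_*)=-E_kd_k$ we get

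$$\|d_k-d_*\|\le\frac{\varepsilon_k}{\mu-\varepsilon_k}\|d_*\|. \tag{13}$$

Hence $d_k\to d_*$, $G_\infty e_n=e_n$ and $w_\infty=0$.

By (8), $\Delta=\sum_kz_kz_k^T\succeq0$. We have $C_k+D_k=2[X_k-\frac12I\ \ \,w_k]$, and by Lemma 1 the product $(C_k+D_k)(C_k+D_k)^T$ is constant. Comparing $k=0$ with the limit gives (12).

Now assume cyclicity. If $\Delta v=0$, then (12) gives first $w_0^Tv=0$ and then $\Delta Y^Tv=0$. So $\ker\Delta\times\{0\}$ is invariant under $G_0^T$ and orthogonal to $e_n$. It is then orthogonal to every $G_0^je_n$, and so it is trivial. Thus $\Delta\succ0$.

For $Z=Y+\Delta$, equation (12) reads

$$Z\Delta+\Delta Z^T=\Delta^2+w_0w_0^T\succ0.$$

Testing this on an eigenvector of $Z^T$ shows that every eigenvalue of $Z$ has positive real part. If $\tilde\Delta$ is another such solution and $\tilde Z=Y+\tilde\Delta$, then $Z(\Delta-\tilde\Delta)+(\Delta-\tilde\Delta)\tilde Z^T=0$. This forces $\Delta=\tilde\Delta$, because $Z$ and $-\tilde Z^T$ have no common eigenvalue.

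The eigenvalues of $G_\infty$ are $1$ and those of $X_\infty=Z+\frac12I$. They all have real part greater than $\frac12$, which is equivalent to $\rho(I-G_\infty^{-1})<1$.

Put $c_k=e_n^Tu_k$, so that $c_k^2\to1$. For large $k$, the relation $C_ku_k=0$ and (8) give

$$z_k=-c_kX_k^{-1}w_k,\qquad w_{k+1}=(I-c_k^2X_k^{-1})w_k.$$

Hence $\limsup\|z_k\|^{1/k}\le\rho(I-X_\infty^{-1})=\rho(I-B_\infty^{-1}A)$. By (6) and (7), $\tan^2\gamma_k=z_k^T\Sigma_k^{-1}z_k=O(\|z_k\|^2)$. The rate now follows from (11) and (13). □

**Remark 3** As long as $X_k$ is nonsingular, $X_k-X_0$ is the $k$th RADI iterate [14] for (12) with the constant shift $-\frac12$. We do not use this identification.

We can now answer the question of the introduction.

**Theorem 3** *Under A1–A4, the stall at $x$ consists of at most $4(1+\pi m)\chi$ null steps.*

*Proof* We show that iteration $k$ is accepted if $\varepsilon_k<\mu/4$. In that case $B_k$ is nonsingular, as in the previous proof, and $\mu\|d_k\|\le\|Ad_k\|\le\|f\|+\varepsilon_k\|d_k\|$. Therefore

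$$\|d_k\|\le\frac{4\|f\|}{3\mu},\qquad\|f+Ad_k\|=\varepsilon_k\|d_k\|\le\frac{\|f\|}3.$$

Let $\bar\alpha=3\mu^2/(8L\|f\|)$, with $\bar\alpha=\infty$ if $L=0$. For $0<\alpha\le\min\{1,\bar\alpha\}$,

$$\|F(x+\alpha d_k)\|\le(1-\alpha)\|f\|+\frac\alpha3\|f\|+\frac L2\alpha^2\|d_k\|^2\le\Big(1-\frac\alpha3\Big)\|f\|.$$

So (3) holds for these $\alpha$. If $\bar\alpha\ge1$, this includes $\alpha=1$. Otherwise the largest power of $\beta$ not exceeding $\bar\alpha$ is greater than $\beta\bar\alpha$, and $\beta\bar\alpha\ge\lambda$ by A4. In either case Step 2 succeeds.

Every null step therefore has $\varepsilon_k\ge\mu/4$, and Theorem 1 bounds their number. □

**Remark 4** The proof shows that (4) has $\varepsilon_k<\mu/4$ for some $k\le4(1+\pi m)\chi$. This inequality is strict, and the search lines depend continuously on the updates. So, for given data, the bound remains true if $F'(x)d_k$ is replaced by a difference quotient with a small enough increment. We claim no uniform estimate for that increment.

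The last result of this section gives global convergence. It assumes neither the success of the search, nor a bound on $B_k^{-1}$, nor the Dennis–Moré condition.

**Theorem 4** *Assume A2 and A3. Let $\mu>0$ be such that $\|F'(y)^{-1}\|\le1/\mu$ for all $y\in\mathbb R^n$, and suppose that $8\lambda L\|F(x_0)\|\le3\beta\mu^2$. Then Algorithm 1 reaches or converges to the unique solution of (1). Each accepted step multiplies $\|F\|$ by at most $1-\lambda^2$. Each stall has at most $4(1+\pi(n-1))\bar\chi$ null steps, where*

$$\bar\chi=\frac{\|B_0-F'(x_0)\|}\mu+\frac{3L\|F(x_0)\|}{\lambda^2\mu^2}.$$

*Proof* By Hadamard's theorem [16], a $C^1$ map of $\mathbb R^n$ with uniformly bounded inverse Jacobian is a diffeomorphism onto $\mathbb R^n$. So $F^{-1}$ exists and is Lipschitz with constant $1/\mu$.

The factor $1-\lambda^2$ follows from (3). An accepted step has $\|s\|\le2\|F(x_k)\|/\mu$, so the lengths of all accepted steps add up to at most $2\|F(x_0)\|/(\lambda^2\mu)$.

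For an accepted step put $u=s/\|s\|$ and $J=\int_0^1F'(x_k+ts)\,dt$. If the update is performed, then

$$B_{k+1}-F'(x_k)=(B_k-F'(x_k))(I-uu^T)+(J-F'(x_k))uu^T.$$

Whether or not it is performed, $\|B_k-F'(x_k)\|$ grows by at most $\frac32L\|s\|$. By (5), null steps do not increase this quantity. Hence $\|B_k-F'(x_k)\|\le\mu\bar\chi$ for all $k$, and Theorem 3 applies to every stall.

Unless a solution is reached, there are thus infinitely many accepted steps. Then $F(x_k)\to0$, and $x_k\to F^{-1}(0)$. □

## 4 Worst-case examples

In this section we test the bounds on explicit affine problems. The first family shows that the constant in the turning bound cannot be lowered.

**Theorem 5** *For $1\le m\le n-1$ and $0<\delta<\pi$, there is a sequence (4) with $\operatorname{rank}E_0=m$ and $\sum_k\gamma_k>\pi m-\delta$.*

*Proof* By adding an identity block, it suffices to treat $n=m+1$. Take $A=I$, $f=-e_n$ and

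$$B_0=\begin{pmatrix}-\operatorname{diag}(1,\dots,m)&w\\0&1\end{pmatrix}.$$

Suppose that no entry of $w$ vanishes. Then $B_0$ has distinct eigenvalues and no left eigenvector orthogonal to $e_n$, so $e_n$ is cyclic. The matrices $X_k$ are symmetric, so Theorem 2 gives $X_\infty\succ0$. By (7), $u_k\to+e_n$.

We find a suitable $w$ with nonzero entries by induction on $m$. The case $m=0$ is trivial, with the empty determinant equal to $1$. Let $w'\in\mathbb R^{m-1}$ have nonzero entries and give total turning greater than $\pi(m-1)-\delta/2$. Choose $N$ so that, for this smaller problem,

$$\sum_{k<N}\gamma_k>\pi(m-1)-\delta/2 \tag{14}$$

and the last coordinate of $u_N$ exceeds $\cos(\delta/2)$.

Now take $w=(w',0)$. The $m$th row of $C_k$ stays equal to $-me_m^T$, and the $m$th coordinate of $u_k$ is zero. Up to the sign of $u_k$, the other coordinates follow the smaller problem. Thus (14) still holds, while $\det X_N$ is multiplied by $-m$. By (7), $e_n^Tu_N<-\cos(\delta/2)$.

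Both strict inequalities persist for $w=(w',t)$ with small $t\ne0$. For this $w$ we have $u_k\to+e_n$. The triangle inequality on the sphere then gives $\sum_{k\ge N}\gamma_k>\pi-\delta/2$. Adding (14) completes the induction. □

The remaining examples use a simple criterion for failure of the search.

**Lemma 4** *Let $F$ be affine with matrix $A$, and let $f=F(x)$. If $|f^TAd|\le\lambda\|f\|\,\|Ad\|$, then Step 2 fails at $x$ along $d$.*

*Proof* For $\lambda\le\alpha\le1$,
$$\|f\pm\alpha Ad\|^2\ge(1-\lambda^2)\|f\|^2\ge(1-\lambda\alpha)^2\|f\|^2.\qquad\square$$

The second family shows that, for fixed $\lambda$, Theorem 3 has the right order in $n$ and $\chi$ together.

**Theorem 6** *Let $\Pi$ be the cyclic shift, with $\Pi e_j=e_{j+1}$ for $j<n$ and $\Pi e_n=e_1$. For $\kappa>1$, take $F(x)=\kappa^{-1}\Pi x-e_1$, $x_0=0$ and $B_0=I$. Then $m=n-1$ and $\kappa-1\le\chi\le\kappa+1$. With exact solves, Algorithm 1 begins with at least $\lambda^{1/m}m\kappa/\mathrm e$ null steps.*

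*Proof* Here $\chi=\|\kappa I-\Pi\|$, $d_*=\kappa e_n$ and $G_0=\kappa\Pi^T$. By (8), the equation $C_ku_k=0$ reads

$$\kappa\,(u_k)_{l+1}=-\sum_{j<k}(u_j)_l\;u_j^Tu_k,\qquad1\le l\le m.$$

Start from $|(u_k)_1|\le1$ and use $\sum_{j<k}\binom j{l-1}=\binom kl$. Induction on $l$ gives $|(u_k)_{l+1}|\le\binom kl\kappa^{-l}$. Therefore

$$\frac{|f^TAu_k|}{\|f\|\,\|Au_k\|}=|(u_k)_n|\le\binom km\kappa^{-m}\le\Big(\frac{\mathrm ek}{m\kappa}\Big)^m.$$

This is at most $\lambda$ for $k\le\lambda^{1/m}m\kappa/\mathrm e$. Each of these iterations is a null step, either because $B_k$ is singular or by Lemma 4. □

For $m\ge\ln(1/\lambda)$, the lower bound is at least $\mathrm e^{-2}m(\chi-1)$, with no dependence on $\lambda$.

Finally, we drop A2. Part (a) below is the classical quadratic estimate. Part (b) shows that inexact directions can attain its order in $\chi$.

**Theorem 7** *(a) Let $F$ be affine with nonsingular matrix $A$. For any directions allowed by Step 1, a stall has at most $25\|E_0\|_F^2/\mu^2\le25n\chi^2$ null steps.*

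*(b) Let $n=2$, $\kappa\ge1/\lambda$, $F(x)=\operatorname{diag}(1,\kappa)x-e_1$ and $x_0=0$. There is a nonsingular $B_0$, with $\kappa/2\le\chi\le\kappa$, that has the following property. If*

$$\theta_k\ge\frac{2k}{\lambda^3\kappa^2}\qquad(0\le k\le N),$$

*then there are directions satisfying (2) for which iterations $0,\dots,N$ are null steps and $\|B_k^{-1}\|\le2$ throughout.*

*Proof* (a) Put $u_k=d_k/\|d_k\|$. If $B_k$ is singular, then $\varepsilon_k=\|Au_k\|\ge\mu$. Otherwise the unit step was rejected, so $r=\|f+Ad_k\|/\|f\|\ge1-\lambda>\frac23$. By (2),

$$r\|f\|\le\tfrac13\|f\|+\varepsilon_k\|d_k\|,\qquad\mu\|d_k\|\le(1+r)\|f\|.$$

Hence $\varepsilon_k/\mu\ge(r-\frac13)/(1+r)\ge\frac15$, and the claim follows from (5).

(b) Let $t=\tan\varphi=1/(\lambda\kappa)$ with $0<\varphi\le\pi/4$. Define

$$d_k=\begin{pmatrix}1\\(-1)^kt\end{pmatrix},\qquad v_k=\begin{pmatrix}(-1)^k\sin\varphi\\\cos\varphi\end{pmatrix},$$
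$$h_k=\frac{\kappa\cos^k2\varphi}{2\cos\varphi},\qquad B_k=A-h_ke_2v_k^T.$$

The unit vector $v_{k+1}$ is orthogonal to $d_k$, and $v_k^Tv_{k+1}=\cos2\varphi$. By (5), the null step along $d_k$ therefore takes $B_k$ to $B_{k+1}$. Also $\mu=1$ and $\chi=h_0\in[\kappa/2,\kappa]$.

The matrix $B_k$ is lower triangular. Its diagonal entries are $1$ and a number at least $\kappa/2$, and its off-diagonal entry has modulus at most $\kappa t/2$. Hence $\|B_k^{-1}\|^2\le1+t^2+4/\kappa^2\le4$.

Since $f=-e_1$ and $v_k^Td_k=2(-1)^k\sin\varphi$,

$$\|B_kd_k+f\|=\kappa t\,(1-\cos^k2\varphi)\le2k\kappa t^3=\frac{2k}{\lambda^3\kappa^2}.$$

So (2) holds for $k\le N$. Finally $Ad_k=(1,\pm1/\lambda)^T$, and the search fails by Lemma 4. □

**Remark 5** For a constant forcing term $\theta>0$, part (b) gives at least $\lambda^3\theta\chi^2/2$ null steps. On the same problem, exact solves need at most $4(1+\pi)\chi$.

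More generally, suppose that $\theta_k$ is nonincreasing and $k\theta_k$ is unbounded. Given $c>0$, choose a large $N$ with $N\theta_N\ge2c^2/\lambda^3$ and put $\kappa=N/c$. Part (b) then gives a stall longer than $c\chi$. So a bound linear in $\chi$, valid for all admissible directions, requires $\theta_k=O(1/k)$ among nonincreasing forcing sequences.

## 5 Final remarks

With exact solves, a nonsingular Jacobian and short enough trial steps, a failure of the two-sided search is temporary. Null steps bring the direction to the Newton direction along a path of angular length at most $\pi(n-1)$, and the worst stall has length of order $n\chi$.

These results describe the plain Broyden update. They do not make it preferable to a Krylov solver, which finds the Newton direction with at most $n$ directional derivatives. The classical bound in terms of $\|E_0\|_F^2$ also remains valid, and it can be the smaller one when $E_0$ has high rank but few large singular values.

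The directions in Theorem 7(b) are admissible for (2), but we do not claim that GMRES produces them. We have shown that decay of order $1/k$ of the forcing terms is necessary for a linear bound, and we have not shown that it is sufficient. The choice $\theta_k=1/(k+2)$ used in the experiments of [6] lies exactly on this borderline, and its worst-case behaviour remains open.

## References

1. Broyden, C.G.: A class of methods for solving nonlinear simultaneous equations. Math. Comp. **19**, 577–593 (1965)
2. Powell, M.J.D.: A hybrid method for nonlinear equations. In: Rabinowitz, P. (ed.) Numerical Methods for Nonlinear Algebraic Equations, pp. 87–114. Gordon and Breach, London (1970)
3. Moré, J.J., Trangenstein, J.A.: On the global convergence of Broyden's method. Math. Comp. **30**, 523–540 (1976)
4. Griewank, A.: The "global" convergence of Broyden-like methods with a suitable line search. J. Austral. Math. Soc. Ser. B **28**, 75–92 (1986)
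5. Li, D.-H., Fukushima, M.: A derivative-free line search and global convergence of Broyden-like method for nonlinear equations. Optim. Methods Softw. **13**, 181–201 (2000)
6. Arias, C.A., Gómez, C.: Inexact free derivative quasi-Newton method for large-scale nonlinear system of equations. Numer. Algorithms **94**, 1103–1123 (2023)
7. Griewank, A., Schlenkrich, S., Walther, A.: Adjoint Broyden a la GMRES. Matheon preprint (2007)
8. Ansari-Önnestam, A., Forsgren, A.: Finite Newton-step generation via subspace quasi-Newton methods for quadratic problems. arXiv:2407.03072
9. Broyden, C.G., Dennis, J.E., Moré, J.J.: On the local and superlinear convergence of quasi-Newton methods. J. Inst. Math. Appl. **12**, 223–245 (1973)
10. Lin, D., Ye, H., Zhang, Z.: Explicit superlinear convergence rates of Broyden's method in nonlinear equations. arXiv:2109.01974
11. Gay, D.M.: Some convergence properties of Broyden's method. SIAM J. Numer. Anal. **16**, 623–630 (1979)
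12. Mannel, F.: On the convergence of Broyden's method and some accelerated schemes for singular problems. arXiv:2111.12393
13. Anderson, W.N., Morley, T.D., Trapp, G.E.: Positive solutions to $X=A-BX^{-1}B^*$. Linear Algebra Appl. **134**, 53–62 (1990)
14. Benner, P., Bujanović, Z., Kürschner, P., Saak, J.: RADI: a low-rank ADI-type algorithm for large scale algebraic Riccati equations. Numer. Math. **138**, 301–330 (2018)
15. Boyd, S., Doyle, J.: Comparison of peak and RMS gains for discrete-time systems. Systems Control Lett. **9**, 1–6 (1987)
16. Ortega, J.M., Rheinboldt, W.C.: Iterative Solution of Nonlinear Equations in Several Variables. Academic Press, New York (1970)
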